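\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{Assumption}[thm]{Assumption}
\newenvironment{Proof}{\noindent\textsc{Proof.}}{\hfill$\Box$\vspace{2mm}}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Cost of Convexity: An Exponential Lower Bound for Internal Methods from the Hardness of Noisy Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A numerical method for a variational problem with a convexity constraint is internal if the function it returns is convex. We consider the $L^2$ projection onto convex functions, for the uniform measure on a cube and for the Gaussian measure. If random noisy 3-XOR with linearly many equations is exponentially hard, then every internal method needs time exponential in the dimension to reach a certain fixed accuracy, however it represents its output. If that hardness survives preprocessing of the left-hand sides, then cheap convex approximations do not even exist. There are then $1$-Lipschitz convex functions that agree with a short explicit formula off an exponentially small set, while every convex function within a fixed distance of them requires circuits of exponential size. Under these assumptions we also obtain lower bounds for convex regression, for screening with type-dependent costs and for the approximation of convex sets.
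\end{abstract}

\section{Introduction}

Two classical problems ask for the best function among the convex ones. The first is Newton's problem of least resistance. The second is the monopolist's problem of Rochet and Chon\'e \cite{RC}, in which convexity of the indirect utility says that no agent prefers another agent's contract. Explicit solutions are rare, and the numerical methods that replace them are of two kinds. {\sc External} methods impose a discrete or relaxed form of the constraint, and their output need not be convex \cite{CLM,AM,MO}. {\sc Internal} methods return a convex function, and hence a body that can be built or a catalogue that can be offered. Chon\'e and Le Meur \cite{CL} showed that the most obvious internal method does not converge. Ekeland and Moreno-Bromberg \cite{EM} obtained one that does by using envelopes of affine functions. They end their paper by observing that the cost of imposing convexity, for their method and for the others then known, grows geometrically with the dimension.

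It is not evident that convexity is to blame for this. Grids have exponential size, but grids can be avoided. Under the Gaussian measure, for instance, a $1$-Lipschitz function is within $\eps$ in $L^2$ of a polynomial of degree at most $\eps^{-2}$. Ferreira Pinto, Marcussen, Mossel and Nadimpalli \cite{FMMN} proved that, at fixed accuracy, polynomially many samples of a Lipschitz convex function suffice to determine a convex approximation. There are also representations of convex functions much richer than affine envelopes, such as semidefinite programs and input convex neural networks \cite{AXK}. The lower bounds we know of treat one representation at a time: polytopes in \cite{DNS}, and networks in \cite{HL}. Recognizing convex polynomials is NP-hard \cite{AOPT}, but an approximation method does not have to recognize anything, since it may alter its input at will on a small set. For another shape constraint, monotonicity of Boolean functions, Lange, Rubinfeld and Vasilyan \cite{LRV} showed that learning with the constraint costs about as much as learning without it.

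In this paper we show that convexity itself carries an exponential cost, provided that sparse random parity equations with noise are exponentially hard. We construct $1$-Lipschitz convex functions on $[-1,1]^N$ which coincide, outside a set of exponentially small relative volume, with polynomials of degree six having $O(N)$ terms. Approximating them is therefore trivial. We prove, with no assumption, that any \emph{convex} function within a certain fixed distance can be used to tell noisy 3-XOR systems from random ones. Under Assumption \ref{ass}(A1) below, finding such a function takes time $2^{cN}$. Under the stronger (A2), merely evaluating one takes $2^{cN}$ operations, for most members of the family and in any representation. The same holds for the Gaussian measure. An unconditional proof of these bounds would give $\mathrm{P}\ne\mathrm{NP}$ (Remark \ref{rem:sharp}).

The proof starts from the two-point constraint $v(x')\ge v(x)+\nabla v(x)\cdot(x'-x)$ on which \cite{EM} is built. We produce a random pair $(X,X')$ at which our polynomial violates it by a wide margin. A convex approximation must then be inaccurate, with sizeable probability, at $X$ or at $X'$. However, each of the two points, seen alone, is as hard to tell from a typical point as a noisy parity system is from a random one.

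Hiding a planted structure in order to rule out efficient certificates is a known technique; see Bandeira, Kunisky and Wein \cite{BKW}. The Fourier link between planted constraints and noisy parities comes from Feldman, Perkins and Vempala \cite{FPV}. Results in a similar spirit are known for robust classifiers, under specially designed distributions \cite{DNV}, and for incentive compatibility, in a black-box model \cite{GLT}. The new ingredient here is the pair $(X,X')$, which allows the measure to be a standard one and the function to be explicit.

Section \ref{Setting} fixes the model of computation and the assumptions. Section \ref{Construction} contains the construction and the main theorem. Section \ref{Examples} applies the theorem to four problems. Our conclusions follow, and three technical lemmas are proved in the appendix.

\section{Setting}\label{Setting}

The following notation is kept throughout.
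\begin{itemize}
\item $\mu$ is either the uniform law on $[-1,1]$ or the standard Gaussian law, and $\Theta\subset\re^N$ is the support of $\mu^N$. In both cases $\mu$ is symmetric, its density is at least $1/5$ on $[-1,1]$, and the Poincar\'e inequality $\mathrm{Var}(v)\le\int|\nabla v|^2d\mu^N$ holds.
\item $\mathcal C$ is the set of convex functions on $\Theta$ that are $1$-Lipschitz for the Euclidean norm $|\cdot|$.
\item $I_f[v]:=\int(v-f)^2d\mu^N$.
\item $[n]:=\{1,\dots,n\}$, and $z_S:=\prod_{i\in S}z_i$ for a vector $z$ and a set of indices $S$.
\end{itemize}
Our model variational problem is the projection
\begin{equation}\label{eq:P}
\mathcal P_f:=\inf_{v\in\mathcal C}I_f[v].
\end{equation}

\begin{definition}
A Boolean circuit {\sc evaluates} $v:\Theta\to\re$ to precision $\eps$ if, for every $x\in\Theta\cap[-N,N]^N$, it returns a number within $\eps$ of $v(x)$ when given the coordinates of $x$ truncated to a fixed number of binary digits. Its {\sc size} is its number of gates, inputs included.

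A {\sc convex $\eps$-approximant} of $u$ is a convex $v:\Theta\to\re$ such that $\mu^N(|v-u|>\eps)\le1/10$.
\end{definition}

By Markov's inequality, a convex $v$ with $I_u[v]\le\eps^2/10$ is a convex $\eps$-approximant. Of an internal method we ask only that it return a circuit evaluating some convex function. That function need not belong to $\mathcal C$, and no proof of its convexity is required. Any representation that can be evaluated in time $T$ yields a circuit of size polynomial in $T$.

An {\sc equation} of arity $k$ consists of a left-hand side $(j_1,\dots,j_k)$, uniformly distributed in $[n]^k$, and a label $y\in\{\pm1\}$. In a system of equations the left-hand sides are independent. The labels are produced in one of two ways.
\begin{itemize}
\item In the {\sc null} case they are independent uniform signs.
\item In the {\sc planted} case a secret $s\in\{\pm1\}^n$ is drawn uniformly, and $y=\chi\, s_{j_1}\cdots s_{j_k}$. The noise signs $\chi$ are independent and have mean $\rho$, which is called the {\sc bias}.
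\end{itemize}
The {\sc advantage} of a test is its probability of answering ``planted'' in the planted case, minus that probability in the null case.

\begin{Assumption}\label{ass}
There is $\rho\in(0,1)$ such that for every integer $K$ there is $c_0>0$ with the following property, for systems of $Kn$ equations of arity three and bias $\rho$.
\begin{enumerate}
\item[{\rm(A1)}] Every randomized algorithm running in time $2^{c_0n}$ has advantage at most $1/100$ for large $n$.
\item[{\rm(A2)}] The same is true of randomized circuits of size $2^{c_0n}$ which read the labels and may depend arbitrarily on the left-hand sides.
\end{enumerate}
\end{Assumption}

These are two separate hypotheses, and we always say which one is used. Both are unproved. They are exponential forms of Alekhnovich's conjecture \cite{Al}, which is closely related to Feige's hypothesis \cite{Fe}. For the version with fixed left-hand sides, see \cite{Al,AIK}. All known attacks take exponential time, and the sum-of-squares hierarchy needs degree linear in $n$ to refute random systems of this size \cite{Gr,Sch}.

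\section{Description of the Construction}\label{Construction}

Fix $\rho\in(0,1)$. For an integer $\ell\ge3$ put
\[
D=4^\ell,\qquad A=2000\,\ell,\qquad \omega=\frac{40^{-6}}{8A},\qquad
\lambda=\frac{\omega}{\sqrt D},\qquad \eps=\frac{\omega^2}{D}.
\]
Since $1/\omega$ is linear in $\ell$, we may fix $\ell$ so large that
\begin{equation}\label{eq:ell}
2^{13}\omega^{-4}\le\rho^3\sqrt D .
\end{equation}
In particular $2A\le\sqrt D$. These constants depend only on $\rho$, as do those implicit in $O(\cdot)$. Let $m=Dn$ and $N=m+5n$. Limits are taken as $n\to\infty$.

\begin{enumerate}
\item Let $V=V_1\cup\dots\cup V_5$, where $V_k=\{k\}\times[n]$. A {\sc hypergraph} $H$ is a list of $m$ edges, each containing one vertex of each $V_k$. We write $d_i$ for the number of edges containing the vertex $i$, and $E(I,J)$ for the number of edges meeting both $I$ and $J$.

\item A point $x=(t,z)\in\re^N$ has a coordinate $t_e$ for each edge and a coordinate $z_i$ for each vertex. The letter $\alpha$ denotes an index of either kind. Put $w_e=1$, $w_i=1+d_i/D$ and $\|x\|^2=\sum_\alpha w_\alpha x_\alpha^2$. Define
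\[
P(x):=\sum_e t_ez_e+A\sqrt D\,\|x\|^2 .
\]

\item Let $\Gamma$ be the polytope of all $(t,z)\in[-1,1]^N$ such that
\begin{equation}\label{eq:Gamma}
\Big|\sum_e t_e\zeta_e\Big|\le4\Big(n\sum_e\zeta_e^2\Big)^{1/2}
\qquad\mbox{for all }\zeta\in\{-1,0,1\}^V .
\end{equation}

\item Let $\bar x$ be the point of $[-1,1]^N$ nearest to $x$, and let $\Lambda=3D\lceil\sqrt N\rceil$. Define
\begin{align*}
f_H(x)&:=\frac1\Lambda\Big(P(\bar x)+2D\sum_\alpha w_\alpha|x_\alpha-\bar x_\alpha|\Big),\\
u_H(x)&:=\frac1\Lambda\min_{p\in\Gamma}\Big(P(p)+2D\sum_\alpha w_\alpha|x_\alpha-p_\alpha|\Big).
\end{align*}
\end{enumerate}
Thus $f_H$ is a formula with $O(N)$ terms. On the cube it is a polynomial of degree six.

\begin{definition}
$H$ is {\sc regular} if $\sum_id_i^2\le15D^2n$ and
\begin{equation}\label{eq:reg}
E(I,J)\le\frac{9D|I||J|}{n}+10\ell\,(|I|+|J|)
\end{equation}
whenever $I\subset V_k$, $J\subset V_{k'}$ and $k\ne k'$.
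\end{definition}
A uniformly random hypergraph is regular with probability $1-o(1)$, by Lemma \ref{lm:reg}.

\begin{prop}\label{pr:u}
If $H$ is regular, then $f_H$ and $u_H$ are $1$-Lipschitz, $u_H$ is convex, and
\[
\mu^N(u_H\ne f_H)\le2\ee^{-2n},\qquad I_{f_H}[u_H]=O(N\ee^{-n}).
\]
\end{prop}
\begin{Proof}
By Lemma \ref{lm:convex}, $P$ is convex on $\Gamma$. Hence $u_H$ is convex, being the infimal convolution of a convex function with a norm. On the cube $|\partial_\alpha P|\le2Dw_\alpha$, because $2A\le\sqrt D$. Regularity gives $\sum w_\alpha^2\le(D+40)n\le2N$. Both functions therefore have Lipschitz constant at most $2D\sqrt{2N}/\Lambda\le1$.

For $p$ in the cube we have $|x_\alpha-p_\alpha|=|x_\alpha-\bar x_\alpha|+|\bar x_\alpha-p_\alpha|$. Together with the bound on $\partial_\alpha P$, this shows that $p=\bar x$ minimizes the expression defining $u_H$ over the whole cube. So $u_H(x)=f_H(x)$ whenever $\bar x\in\Gamma$.

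Under $\mu^N$ the $\bar t_e$ are independent, centered and bounded by one. By Hoeffding's inequality each constraint (\ref{eq:Gamma}) fails with probability at most $2\ee^{-8n}$, and there are $3^{5n}\le\ee^{6n}$ constraints. Finally, $0\in\Gamma$ gives $|u_H(x)-f_H(x)|\le2|x|$, and the last estimate follows from the Cauchy--Schwarz inequality.
\end{Proof}

\subsection{Two Points that Violate Convexity}\label{Pair}

We now build $X$ and $X'$. In passing from the first to the second, the $t$-coordinates take a small step in a direction along which $\sum t_ez_e$ increases. The $z$-coordinates take a small random step. Its first-order effect has mean zero, but its higher-order effect cancels the gain.

For the vertices $i$ take independent uniform angles $\varphi_i\in\re/2\pi\mathbb Z$ and independent uniform signs $\sigma_i$. Put $\varphi_i'=\varphi_i+\omega\sigma_i$. The pair $(\varphi',\sigma)$ has the same law as $(\varphi,\sigma)$. Define
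\[
a_i=-\frac{\sigma_i\cos\omega\,\sin\varphi_i}{\sin\omega},\qquad
a_i'=\frac{\sigma_i\sin\varphi_i'}{\sin\omega},
\]
and for each edge
\[
b_e=-\lambda\sum_{S\subset e,\ |S|\ge3}a_S\,a'_{e\setminus S},\qquad
b_e'=\lambda\sum_{S\subset e,\ |S|\le2}a_S\,a'_{e\setminus S}.
\]

\begin{lemma}\label{lm:b}
We have $b_e'-b_e=\lambda\prod_{i\in e}\cos\varphi_i$ and $|b_e|,|b_e'|\le\rho^3/16$. Moreover
\begin{equation}\label{eq:walsh}
b_e=\sum_{S\subset e,\ |S|\ge3}B_{e,S}(\varphi)\,\sigma_S,\qquad
b_e'=\sum_{S\subset e,\ |S|\ge3}B'_{e,S}(\varphi')\,\sigma_S,
\end{equation}
with coefficients bounded in absolute value by $\rho^3/16$.
\end{lemma}
\begin{Proof}
The addition formula for the sine gives $a_i+a_i'=\cos\varphi_i$. Multiplying over $i\in e$ yields the first identity. Each of the defining sums has $16$ terms, and $|a_i|,|a_i'|\le2/\omega$. So $|b_e|$ and $|b_e'|$ are at most $2^9\lambda\omega^{-5}$, which is at most $\rho^3/16$ by (\ref{eq:ell}).

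With $\varphi$ held fixed, the factor belonging to a vertex $i$ depends on $\sigma_i$ alone, and $a_i$ is odd in $\sigma_i$. Every term of $b_e$ has at least three factors $a_i$, which gives the first expansion. With $\varphi'$ held fixed it is $a_i'$ that is odd, and every term of $b_e'$ has at least three factors $a_i'$. This gives the second. The coefficients are the averages over $\sigma$ of $b_e\sigma_S$ and $b_e'\sigma_S$, so they obey the same bound.
\end{Proof}

Let $Z$ have density $\psi(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. For a vertex $\alpha$, let $\nu_\alpha$ be the law of $Z$ plus half the cosine of an independent uniform angle. For an edge $\alpha$, let it be the law of $Z$ plus an independent uniform variable on $[-\frac12,\frac12]$. In both cases $\nu_\alpha$ is symmetric, is supported in $[-1,1]$ and has density at most $2$. Therefore
\[
\mu=\tfrac1{10}\nu_\alpha+\tfrac9{10}\nu_\alpha^\circ
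\]
for a symmetric probability measure $\nu_\alpha^\circ$. Given $(\varphi,\sigma)$, perform the following steps independently for each coordinate.

\begin{enumerate}
\item[(a)] For a vertex put $W_i=\frac12\cos\varphi_i$ and $W_i'=\frac12\cos\varphi_i'$. Then $|W_i'-W_i|\le\omega/2$.

\item[(b)] For an edge let $W_e$ and $W_e'$ have densities $1+b_e\,\mathrm{sign}(y)$ and $1+b_e'\,\mathrm{sign}(y)$ on $[-\frac12,\frac12]$, coupled by using the same quantile. Both densities exceed $1/2$, and the distribution functions differ by at most $\lambda/2$. Hence $|W_e'-W_e|\le\lambda$.

\item[(c)] With probability $1/10$ declare $\alpha$ {\sc active}, draw $Z_\alpha$ with density $\psi$, and put $X_\alpha=W_\alpha+Z_\alpha$ and $X_\alpha'=W_\alpha'+Z_\alpha$. Otherwise draw $X_\alpha=X_\alpha'$ from $\nu_\alpha^\circ$.
\end{enumerate}
Let $\mu_H$ be the mixture of the laws of $X$ and $X'$ with weights $2/3$ and $1/3$.

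\begin{definition}
A Borel set $G\subset\re^N$ is {\sc consistent} for $H$ if there is a convex function $v:\re^N\to[-\infty,\infty]$ with $|v-f_H|\le5\eps$ on $G$.
\end{definition}

By Proposition \ref{pr:u}, a consistent set can have almost full measure for $\mu^N$. This is not so for $\mu_H$.

\begin{prop}\label{pr:violate}
For large $n$, every regular $H$ and every set $G$ consistent for $H$ satisfy $\mu_H(G)\le0.67$.
\end{prop}
\begin{Proof}
Put $\delta=X'-X$. Since $\sum_iw_i=10n$,
\begin{equation}\label{eq:delta}
|\delta|^2\le\|\delta\|^2\le\lambda^2m+\tfrac{10}4\omega^2n\le4\omega^2n .
\end{equation}
Only active coordinates vary along the segment from $X$ to $X'$, and they stay in $[-1,1]$. So for $0\le\eta\le1$ the quantity $\Lambda f_H(X+\eta\delta)$ differs from $g(\eta):=P(\bar X+\eta\delta)$ by a term independent of $\eta$. Writing $M_e(t,z)=t_ez_e$, we have
\[
g(0)+g'(0)-g(1)=\sum_e\Delta_e-A\sqrt D\,\|\delta\|^2,
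\]
where $\Delta_e:=M_e(\bar X)+\nabla M_e(\bar X)\cdot\delta-M_e(\bar X')$.

We first compute $\E\Delta_e$. Write $\kappa_i=\cos\varphi_i$ and $\kappa_i'=\cos\varphi_i'$. Given $(\varphi,\sigma)$, the pairs $(\bar X_\alpha,\bar X'_\alpha)$ are independent. Their means are $(\kappa_i,\kappa_i')/20$ for a vertex and $(b_e,b_e')/40$ for an edge. By multilinearity,
\[
40\cdot20^5\,\E[\Delta_e\mid\varphi,\sigma]
=b_e\kappa_e+(b_e'-b_e)\kappa_e
+b_e\sum_{i\in e}(\kappa_i'-\kappa_i)\kappa_{e\setminus\{i\}}-b_e'\kappa_e' .
\]
For fixed $\varphi$, (\ref{eq:walsh}) shows that $b_e$ is orthogonal to every function of a single sign $\sigma_i$. So the first and third terms have mean zero. The fourth has mean zero for fixed $\varphi'$. The second equals $\lambda\kappa_e^2$, whose mean is $2^{-5}\lambda$. Therefore
\[
\E\sum_e\Delta_e=40^{-6}\lambda m=8A\sqrt D\,\omega^2n .
\]
The $\Delta_e$ are bounded, and those of disjoint edges are independent. The variance of their sum is thus $O(\sum d_i^2)=O(n)$. By Chebyshev's inequality and (\ref{eq:delta}), with probability $1-O(1/n)$,
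\[
g(0)+g'(0)-g(1)\ge3A\sqrt D\,\omega^2n .
\]

Now take $\eta=n^{-1/2}$ and $X''=X+\eta\delta$. On $[0,1]$ we have $|g''|=O(n)$, so $g(\eta)=g(0)+\eta g'(0)+O(1)$. Also $\Lambda\le6D\sqrt{Dn}$. On the event above, and for large $n$,
\[
f_H(X'')-(1-\eta)f_H(X)-\eta f_H(X')
\ge\frac{3A\omega^2\sqrt{Dn}-O(1)}{6D\sqrt{Dn}}>10\eps .
\]
No convex function is within $5\eps$ of $f_H$ at all three of these points. Consequently
\begin{equation}\label{eq:three}
\Prob(X\notin G)+\Prob(X'\notin G)+\Prob(X''\notin G)\ge1-O(1/n).
\end{equation}

It remains to compare $X''$ with $X$. Condition on everything except the $Z_\alpha$; this determines $\delta$. Let $\Psi$ be the product of the densities $\psi$ over the active coordinates. The conditional laws of $X$ and $X''$ are translates of $\Psi$ that differ by the vector $h=\eta\delta$, and $|h|\le2\omega$. The function $\sqrt\psi$ belongs to $H^1(\re)$. Its derivative has norm $\pi$ and is orthogonal to $\sqrt\psi$. So the total variation distance between the two laws is at most
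\[
\big\|\sqrt{\Psi(\cdot-h)}-\sqrt\Psi\big\|_{L^2}
\le\big\|h\cdot\nabla\sqrt\Psi\big\|_{L^2}=\pi|h|<10^{-3}.
\]
Inserting this into (\ref{eq:three}) gives $3(1-\mu_H(G))\ge0.999-O(1/n)$.
\end{Proof}

\subsection{Generating the Points from Parity Equations}

\begin{prop}\label{pr:sim}
There is a randomized procedure which turns $15m$ equations of arity three into a hypergraph $H$ and a point $Y\in\Theta$, or fails. It has the following properties.
\begin{enumerate}
\item Failure has probability $o(1)$. Neither failure nor $H$ depends on the labels, and $H$ is uniform given success.
\item Given success and $H$, the law of $Y$ is $\mu^N$ in the null case and $\mu_H$ in the planted case with bias $\rho$.
\item $H$ and the first $T$ digits of each coordinate of $Y$ can be generated, up to an error $o(1)$ in total variation, in time polynomial in $n$ and $T$.
\end{enumerate}
\end{prop}
\begin{Proof}
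Use Lemma \ref{lm:arity} to obtain $m$ equations of each arity $k=3,4,5$, with bias $\rho^{k-2}$ in the planted case. This is the only step that can fail.

To build an edge $e$, choose uniformly one of the $16$ subsets of $[5]$ with at least three elements. Take an unused equation of that arity and put its indices in the chosen positions. Fill the remaining positions with fresh uniform indices. Let $S_e\subset e$ be the set of vertices in the chosen positions, and let $y_e$ be the label of the equation. Whatever positions were chosen, $H$ is uniform. Hence, given $H$, the sets $S_e$ are still independent and uniform.

Draw uniform angles $\vartheta_i$ and uniform signs $r_i$ for $i\in V$. With probability $2/3$ draw independent signs $\beta_e$ with means
\[
16\,\rho^{\,2-|S_e|}\,B_{e,S_e}(\vartheta)\,r_{S_e}\,y_e ,
\]
and otherwise do the same with $B'$ in place of $B$. By Lemma \ref{lm:b} these numbers lie in $[-1,1]$. Put $W_i=\frac12\cos\vartheta_i$ and $W_e=\beta_eR_e$, with $R_e$ independent and uniform on $[0,\frac12]$. Obtain $Y$ from $W$ as in step (c).

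In the null case the $\beta_e$ are independent uniform signs, independent of $(H,\vartheta)$. Each $W_e$ is then uniform on $[-\frac12,\frac12]$, and $Y$ has law $\mu^N$.

In the planted case define $\sigma_i=r_is_j$ for the vertex $i=(k,j)$. The vector $\sigma$ is uniform and independent of $H$, $\vartheta$ and the $S_e$. The product $r_{S_e}y_e$ equals $\sigma_{S_e}$ times an independent noise sign of mean $\rho^{|S_e|-2}$. Suppose that $B$ was used, and average over the noise and the sets $S_e$. We find that, given $(H,\vartheta,\sigma)$, the $\beta_e$ are independent with means $\sum_SB_{e,S}(\vartheta)\sigma_S$. By (\ref{eq:walsh}), with $\vartheta$ in the role of $\varphi$, the point $Y$ has the law of $X$. If $B'$ was used, then $\vartheta$ plays the role of $\varphi'$ and $Y$ has the law of $X'$.

For the last property, note that the coefficients are fixed trigonometric polynomials. The laws $\psi$ and $\nu_\alpha^\circ$ have explicit densities and can be sampled by rejection. Compute all probabilities to accuracy $N^{-3}$ and all coordinates to accuracy $2^{-T-n}$. Each coordinate has a bounded density, so the truncations are all correct with probability $1-o(1)$.
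\end{Proof}

\subsection{The Lower Bound}

\begin{definition}
A {\sc filter} for $H$ is a circuit, possibly using random bits, which reads digits of a point of $\Theta$ and accepts or rejects it. Points outside $[-N,N]^N$ count as rejected. The points that it can accept must form a set consistent for $H$, and it must accept a point of law $\mu^N$ with probability at least $0.89$.
\end{definition}

Let $H$ be regular and $n$ large. A circuit of size $T$ that evaluates a convex $\eps$-approximant $v$ of $u_H$ to precision $\eps$ yields a filter of size polynomial in $T$ and $n$. Indeed, evaluate $f_H$ to precision $\eps$ as well, and accept if the two results differ by at most $3\eps$. Every accepted point has $|v-f_H|\le5\eps$. Every point of $\Theta\cap[-N,N]^N$ with $|v-f_H|\le\eps$ is accepted, and by Proposition \ref{pr:u} these points have measure at least $0.9-o(1)$.

We come to the main result.

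\begin{thm}\label{main}
Carry out the construction with the bias $\rho$ of Assumption \ref{ass}. In each of the following statements $c>0$ is a constant independent of $N$.
\begin{enumerate}
\item Assume {\rm(A1)}, and consider a randomized algorithm that receives $H$ and runs in time $2^{cN}$. For all large $n$ there is a regular $H$ on which it has probability less than $1/2$ of returning a circuit that evaluates a convex $\eps$-approximant of $u_H$ to precision $\eps$.
\item Assume {\rm(A2)}. For all large $n$, at least nine tenths of all hypergraphs $H$ are regular and have the following two properties. There is no filter for $H$ of size $2^{cN}$, and no convex $\eps$-approximant of $u_H$ can be evaluated to precision $\eps$ by a circuit of size $2^{cN}$.
\end{enumerate}
\end{thm}
\begin{Proof}
Let $c_0$ be given by the assumption for $K=15D$, and let $T=2^{cN}$. The tests below have cost bounded by a fixed polynomial in $T$ and $n$. Since $N=(D+5)n$, this is less than $2^{c_0n}$ when $c$ is small and $n$ is large. Each test begins by computing $(H,Y)$ as in Proposition \ref{pr:sim}, and answers ``null'' in case of failure.

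(1) Suppose that for infinitely many $n$ the algorithm succeeds with probability at least $1/2$ on every regular $H$. Run it on $H$ and turn its output into a candidate filter, as described above. Try the candidate on $n$ fresh points of law $\mu^N$. Answer ``planted'' if it accepts at least $0.88n$ of them and rejects $Y$.

A candidate whose acceptance probability is below $0.87$ passes the trial with probability $o(1)$. So in the null case the answer is ``planted'' with probability at most $0.13+o(1)$. In the planted case, with probability at least $1/2-o(1)$, the hypergraph is regular and the candidate is a filter that passes the trial. Given $H$, the point $Y$ is independent of this event and of the candidate. By Proposition \ref{pr:violate} it is then rejected with probability at least $0.33$. The advantage is at least $0.165-0.13-o(1)$, which contradicts (A1).

(2) Let $\mathcal H$ be the set of regular hypergraphs having a filter of size $T$, and choose one such filter for each. Answer ``planted'' if $H\in\mathcal H$ and its filter rejects $Y$. By Propositions \ref{pr:violate} and \ref{pr:sim}, the advantage is at least
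\[
(0.33-0.11)\,\Prob(H\in\mathcal H)-o(1).
\]
By averaging, we can fix the random bits used to build $H$ without lowering the advantage. Then $H$ and its filter are determined by the left-hand sides, so the test is of the kind allowed in (A2). It follows that $\Prob(H\in\mathcal H)\le1/22+o(1)$. Together with Lemma \ref{lm:reg}, this proves the claim about filters. The claim about approximants follows after decreasing $c$.
\end{Proof}

\begin{rem}
The reduction has polynomial overhead. If {\rm(A1)} or {\rm(A2)} is assumed only for tests of polynomial cost, the same proof gives the corresponding statement with any polynomial in place of $2^{cN}$.
\end{rem}

\begin{rem}\label{rem:sharp}
For regular $H$, the value $u_H(x)$ is that of a convex program. The ellipsoid method \cite{GLS} solves it to precision $\eps$ with polynomially many searches for a violated constraint (\ref{eq:Gamma}). Exhaustive search thus evaluates $u_H$ itself in time $2^{O(N)}$, so Theorem \ref{main} is sharp for these functions up to the value of $c$. If $\mathrm P=\mathrm{NP}$, the search takes polynomial time. An unconditional proof of either conclusion would therefore separate $\mathrm P$ from $\mathrm{NP}$.
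\end{rem}

\section{Examples}\label{Examples}

In this section $n$ is large, and the constant $c>0$ may be smaller than before. Under (A2) we call $H$ {\sc hard} if it is one of the hypergraphs of Theorem \ref{main}(2). Functions are evaluated to precision $\eps$ unless we say otherwise.

\subsection{The Projection Problem}

For regular $H$, Proposition \ref{pr:u} gives $\mathcal P_{f_H}=O(N\ee^{-n})$. So the datum $f_H$ is already exponentially close to the minimizer of (\ref{eq:P}), and an external method may simply return it.

\begin{cor}
Under {\rm(A1)}, no internal method running in time $2^{cN}$ finds, for every regular $H$ and with probability at least $1/2$, a convex $v$ with
\[
I_{f_H}[v]\le\mathcal P_{f_H}+\eps^2/20 .
\]
Under {\rm(A2)}, if $H$ is hard, no such $v$ is evaluated by a circuit of size $2^{cN}$.
\end{cor}
\begin{Proof}
By the triangle inequality, $I_{u_H}[v]\le\eps^2/20+o(1)$. So $v$ is a convex $\eps$-approximant of $u_H$.
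\end{Proof}

\subsection{Convex Regression}

Here the algorithm observes independent pairs $(x,u(x))$, to any precision it requests. The point $x$ has law $\mu^N$ and $u\in\mathcal C$ is unknown. In the Gaussian case and at fixed accuracy, polynomial time suffices if the estimate need not be convex, and polynomially many observations suffice even if it must be \cite{FMMN}.

\begin{cor}
Under {\rm(A1)}, no algorithm running in time $2^{cN}$ returns, for every $u\in\mathcal C$ and with probability at least $2/3$, a circuit evaluating a convex $v$ with $I_u[v]\le\eps^2/10$.
\end{cor}
\begin{Proof}
Given a regular $H$, supply the algorithm with pairs $(x,f_H(x))$. They are all valid observations of $u_H$, except with probability $2^{cN+1}\ee^{-2n}$. This is $o(1)$ for small $c$, so Theorem \ref{main}(1) applies.
\end{Proof}

\subsection{Screening with a Type-Dependent Cost}

Let the agents' types be uniform on $\Theta=[-1,1]^N$, and let products $q$ lie in the unit ball. A {\sc catalogue} assigns a product $q(x)$ and a price $\pi(x)$ to each type, who obtains $v(x)=x\cdot q(x)-\pi(x)$. It is {\sc admissible} if $v\ge0$ and $v(x)\ge x\cdot q(x')-\pi(x')$ for all $x$ and $x'$. In that case $v\in\mathcal C$ and $q=\nabla v$ almost everywhere. A principal who can compute her contracts can also compute $v$.

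We let the cost of serving an agent depend on his type, as it does in insurance:
\[
C(x,q)=L\sqrt N\,\big(|q|^2-2q\cdot\nabla f_H(x)\big),\qquad L=60/\eps^2 .
\]
The principal's profit is $\Pi=\int(\pi(x)-C(x,q(x)))\,d\mu^N$. Let $\Pi^*$ be its supremum over admissible catalogues.

\begin{cor}
Assume {\rm(A2)} and let $H$ be hard. Then $\Pi^*>0$. Every admissible catalogue for which $v$ is evaluated to precision $\eps/2$ by a circuit of size $2^{cN}$ earns at most $\frac{L}{L+1}\Pi^*$.
\end{cor}
\begin{Proof}
Put $F=\int|\nabla f_H|^2d\mu^N\le1$. Then
\[
\Pi=\int(x\cdot q-v)\,d\mu^N+L\sqrt N\Big(F-\int|q-\nabla f_H|^2d\mu^N\Big).
\]
The first integral is at most $\sqrt N$, so $\Pi^*\le(L+1)\sqrt N$. The gradients of $u_H$ and $f_H$ agree almost everywhere on $\{u_H=f_H\}$. The admissible catalogue with $v=u_H-\min_\Theta u_H\le2\sqrt N$ therefore shows that $\Pi^*\ge(LF-3-o(1))\sqrt N$.

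For a catalogue as in the statement, Theorem \ref{main}(2) applies to $v-\int(v-u_H)\,d\mu^N$ and gives $\mathrm{Var}(v-u_H)>\eps^2/10$. By the Poincar\'e inequality, $\int|q-\nabla f_H|^2d\mu^N\ge\eps^2/10-o(1)$. Hence $\Pi\le(LF-5+o(1))\sqrt N$, and
\[
\Pi^*-\Pi\ge\sqrt N\ge\Pi^*/(L+1).
\]
Applying this to the catalogue $q=0$, $\pi=0$ shows that $\Pi^*>0$.
\end{Proof}

\subsection{Convex Sets}

Let $\mu$ be Gaussian and $\gamma=\mu^{N+1}$. Klivans, O'Donnell and Servedio \cite{KOS} showed that every convex set can be approximated to any fixed accuracy in $\gamma$-measure, in time $N^{O(\sqrt N)}$, by a set that need not be convex. We say that a circuit {\sc recognizes} a closed convex set $\Omega$ if it decides membership correctly at every point of $[-2N,2N]^{N+1}$ whose distance from $\partial\Omega$ exceeds $N^{-4}$. Put
\[
\Omega_H=\{(x,y):y\ge u_H(x)-\bar u\},\qquad\bar u=\int u_H\,d\mu^N .
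\]

\begin{cor}
Assume {\rm(A2)}. There is a constant $\eps'>0$ such that, if $H$ is hard, no closed convex set $\Omega$ with $\gamma(\Omega\,\triangle\,\Omega_H)\le\eps'$ is recognized by a circuit of size $2^{cN}$.
\end{cor}
\begin{Proof}
We turn such a circuit into a filter, at polynomial cost. Since $\mathrm{Var}(u_H)\le1$, we have $\gamma(\Omega_H)\ge\frac34\mu([2,\infty))$. So for small $\eps'$ the part of $\Omega$ within distance $2\sqrt N$ of the origin has measure bounded below by a constant, and the same is then true of its width in every direction. By John's theorem it contains a ball of radius $N^{-2}$. Let $p$ be the center of this ball.

Given a point $w$, query the circuit at $p+(1\pm2N^{-2})(w-p)$, computed to accuracy $N^{-10}$. By convexity, acceptance of the outer point proves that $w\in\Omega$, and rejection of the inner point proves that $w\notin\Omega$. If neither happens, then $w$ lies between two dilates of $\Omega$ about $p$ with ratios $1\pm O(N^{-2})$. Such dilations change $\gamma$ by $o(1)$ in total variation, so these undecided points have measure $o(1)$.

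The filter rejects $x$ if its computed value of $|f_H(x)-\bar u|$ exceeds $6$. Otherwise it draws $\xi$ uniformly from $[0,\eps]$ and forms $w_\pm=(x,f_H(x)-\bar u\pm\xi)$. It accepts if it proves both $w_+\in\Omega$ and $w_-\notin\Omega$. At an accepted point, the convex function $\bar u+\inf\{y:(x,y)\in\Omega\}$ is within $\eps$ of $f_H$.

Outside a set of measure $1/25+o(1)$ we have $f_H=u_H$ and $|u_H-\bar u|\le5$. Restricted to such $x$, the laws of $w_\pm$ have density at most $M=\sqrt{2\pi}\,\ee^{18}/\eps$ with respect to $\gamma$, and almost surely $w_+\in\Omega_H$ and $w_-\notin\Omega_H$. The probability of rejection is therefore at most $1/25+2M\eps'+o(1)$. This is less than $0.11$ for small $\eps'$, which contradicts Theorem \ref{main}(2).
\end{Proof}\section{Conclusions}

If sparse noisy parities are exponentially hard, the geometric growth noted in \cite{EM} cannot be removed from general-purpose internal methods by any change of representation. It is present at fixed accuracy, for the simplest measures, and even when the solution is known in closed form up to an exponentially small error.

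The result has three limitations. It is conditional, for the reason given in Remark \ref{rem:sharp}. It is asymptotic: $\eps$ is a very small constant, which we have not tried to optimize. Finally, our screening example uses a type-dependent cost, and we prove no lower bound for costs that depend on the product alone.

\appendix
\section{Some technical results}

The first two lemmas follow the discrepancy approach to sparse random matrices of Kahn and Szemer\'edi \cite{FKS}, with a dyadic decomposition as in Bilu and Linial \cite{BL}.

\begin{lemma}\label{lm:reg}
A uniformly random hypergraph is regular with probability $1-o(1)$.
\end{lemma}
\begin{Proof}
The sum $\sum_{i\in V_k}d_i^2$ equals $m$ plus twice the number of pairs of edges with the same vertex in $V_k$. These coincidences are pairwise independent and have probability $1/n$. So the sum has mean at most $2D^2n$ and variance $O(n)$, and it exceeds $3D^2n$ with probability $O(1/n)$.

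Let $I\subset V_k$ and $J\subset V_{k'}$ be non-empty, and put $p=\max(|I|,|J|)$. The variable $E(I,J)$ is binomial with mean $M=D|I||J|/n\le Dp^2/n$. For $R=9M+10\ell p$, Chernoff's bound gives
\[
\Prob(E(I,J)\ge R)\le(\ee M/R)^R\le\min(\ee^{-1},Dp/n)^{10\ell p}.
\]
Put $y=\log(\ee n/p)$. The logarithm of the minimum is
\[
-\max(1,\,y-1-\log D)\le-y/(2+\log D).
\]
Since $10\ell\ge3(2+\log D)$, the probability is at most $(\ee n/p)^{-3p}$. For given $k$ and $k'$ there are at most $(\ee n/p)^{2p}$ such pairs $(I,J)$. Hence (\ref{eq:reg}) fails with probability at most $10\sum_{p=1}^n(\ee n/p)^{-p}$. This tends to zero, because each term does and is bounded by $\ee^{-p}$.
\end{Proof}

\begin{lemma}\label{lm:convex}
If $H$ is regular, then $P$ is convex on $\Gamma$.
\end{lemma}
\begin{Proof}
Fix $(t,z)\in\Gamma$ and a direction $(\tau,h)$ with $\|(\tau,h)\|=1$. Write $e(k)$ for the vertex of $e$ in $V_k$. The second derivative of $P$ in this direction is
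\begin{equation}\label{eq:hess}
2A\sqrt D+2\sum_e\sum_{i\in e}\tau_eh_iz_{e\setminus\{i\}}+2\sum_{k<k'}Q_{kk'},
\end{equation}
where
\[
Q_{kk'}=\sum_et_e\,h_{e(k)}h_{e(k')}\,z_{e\setminus\{e(k),e(k')\}} .
\]
Since $2|\tau_eh_i|\le\sqrt D\,\tau_e^2+h_i^2/\sqrt D$, the middle term of (\ref{eq:hess}) is at most $5\sqrt D$ in absolute value.

We bound $Q_{12}$; the other nine terms are treated in the same way. For $a\in\mathbb Z$, let $I_a\subset V_1$ and $J_a\subset V_2$ be the sets on which $2^{a-1}<|h_i|\le2^a$. Then
\[
\Sigma:=\sum_a4^a(|I_a|+|J_a|)\le4 .
\]
Split $Q_{12}$ into blocks according to the sets $I_a$ and $J_b$ that an edge meets.

If $|a-b|>\ell$, the smaller of $|h_{e(1)}|$ and $|h_{e(2)}|$ is at most $D^{-1/2}$ times the larger. All these blocks together contribute at most $D^{-1/2}\sum_id_ih_i^2\le\sqrt D$.

Any other block equals $2^{a+b}\sum_et_e\zeta_e$ for some $\zeta\in[-1,1]^V$ supported on $I_a\cup J_b\cup V_3\cup V_4\cup V_5$. This sum is affine in each $\zeta_i$, so its absolute value is largest at some $\zeta$ equal to $\pm1$ on that set. By (\ref{eq:Gamma}) and $|t_e|\le1$, it is at most $\min(E,4\sqrt{nE})$ with $E=E(I_a,J_b)$. This function of $E$ is increasing and subadditive. So (\ref{eq:reg}) bounds the block by
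\[
2^{a+b}\Big(12\sqrt{D|I_a||J_b|}+10\ell\,(|I_a|+|J_b|)\Big).
\]
We sum over $|a-b|\le\ell$. For the first term we use $2^{a+b+1}\sqrt{|I_a||J_b|}\le4^a|I_a|+4^b|J_b|$. For the second we use $\sum_{b\le a+\ell}2^b=2^{a+1}\sqrt D$, and the same with $a$ and $b$ exchanged. The result is at most $\big(6(2\ell+1)+20\ell\big)\sqrt D\,\Sigma$.

Altogether $|Q_{12}|\le(128\ell+25)\sqrt D\le153\,\ell\sqrt D$. Hence (\ref{eq:hess}) is at least $(4000\ell-5-3060\ell)\sqrt D>0$.
\end{Proof}

The last lemma is the familiar step of multiplying two equations that share a variable.

\begin{lemma}\label{lm:arity}
From $15m$ equations of arity three one can compute, in polynomial time, $m$ equations of each arity $k=3,4,5$. The procedure fails with probability $o(1)$. Failure and the new left-hand sides depend only on the old left-hand sides. Given success, the new left-hand sides are independent and uniform. A null system gives a null system. A planted system with bias $\rho$ gives a planted system with the same secret, independent noise, and bias $\rho^{k-2}$ in arity $k$.
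\end{lemma}
\begin{Proof}
Take two independent lists of $2M\ge8n$ equations each, of arities $k$ and $3$. Let $n_j$ and $n_j'$ count the equations in the two lists whose last index is $j$. Match equations with equal last indices across the lists, in order of appearance. This produces $2M-\frac12\sum_j|n_j-n_j'|$ disjoint pairs. We have
\[
\E\sum_j|n_j-n_j'|\le2\sqrt{Mn}\le M .
\]
By the bounded differences inequality, there are at least $M$ pairs with probability $1-o(1)$.

For each of the first $M$ pairs, delete the two last indices, concatenate the others and multiply the labels. The matching used only the deleted indices, so the remaining ones are independent and uniform. Since $s_j^2=1$, we obtain $M$ equations of arity $k+1$ whose bias is the product of the two biases. Disjointness of the pairs preserves the independence of the noise signs, and of the labels in the null case.

Use $12m$ of the given equations in this way to make $3m$ equations of arity four. Combine $2m$ of these with $2m$ further given equations to make $m$ of arity five. There remain $m$ equations of arity three and $m$ of arity four.
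\end{Proof}

\begin{thebibliography}{99}\small

\bibitem{AM} N. Aguilera and P. Morin, Approximating optimization problems over convex functions, \emph{Numer. Math.} 111 (2008).

\bibitem{AOPT} A. A. Ahmadi, A. Olshevsky, P. Parrilo and J. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, \emph{Math. Program.} 137 (2013).

\bibitem{Al} M. Alekhnovich, More on average case vs approximation complexity, \emph{FOCS} 2003.

\bibitem{AXK} B. Amos, L. Xu and J. Z. Kolter, Input convex neural networks, \emph{ICML} 2017.

\bibitem{AIK} B. Applebaum, Y. Ishai and E. Kushilevitz, On pseudorandom generators with linear stretch in $\mathrm{NC}^0$, \emph{Comput. Complexity} 17 (2008).

\bibitem{BKW} A. Bandeira, D. Kunisky and A. Wein, Computational hardness of certifying bounds on constrained PCA problems, \emph{ITCS} 2020.

\bibitem{BL} Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, \emph{Combinatorica} 26 (2006).

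\bibitem{CLM} G. Carlier, T. Lachand-Robert and B. Maury, A numerical approach to variational problems subject to convexity constraint, \emph{Numer. Math.} 88 (2001).

\bibitem{CL} P. Chon\'e and H. Le Meur, Non-convergence result for conformal approximation of variational problems subject to a convexity constraint, \emph{Numer. Funct. Anal. Optim.} 22 (2001).

\bibitem{DNS} A. De, S. Nadimpalli and R. Servedio, Gaussian approximation of convex sets by intersections of halfspaces, \emph{FOCS} 2024.

\bibitem{DNV} A. Degwekar, P. Nakkiran and V. Vaikuntanathan, Computational limitations in robust classification and win-win results, \emph{COLT} 2019.

\bibitem{EM} I. Ekeland and S. Moreno-Bromberg, A numerical approach to the estimation of solutions of some variational problems with convexity constraints, arXiv:0803.0904; see also \emph{Numer. Math.} 115 (2010), 45--69.

\bibitem{Fe} U. Feige, Relations between average case complexity and approximation complexity, \emph{STOC} 2002.

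\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala, On the complexity of random satisfiability problems with planted solutions, \emph{STOC} 2015.

\bibitem{FMMN} R. Ferreira Pinto Jr., C. Marcussen, E. Mossel and S. Nadimpalli, Learning and testing convex functions, preprint, 2025.

\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi, On the second eigenvalue in random regular graphs, \emph{STOC} 1989.

\bibitem{GLT} E. Gergatsouli, B. Lucier and C. Tzamos, The complexity of black-box mechanism design with priors, \emph{EC} 2019.

\bibitem{Gr} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, \emph{Theoret. Comput. Sci.} 259 (2001).

\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

\bibitem{HL} C. Hertrich and G. Loho, Neural networks and (virtual) extended formulations, preprint, 2024.

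\bibitem{KOS} A. Klivans, R. O'Donnell and R. Servedio, Learning geometric concepts via Gaussian surface area, \emph{FOCS} 2008.

\bibitem{LRV} J. Lange, R. Rubinfeld and A. Vasilyan, Properly learning monotone functions via local correction, \emph{FOCS} 2022.

\bibitem{MO} Q. M\'erigot and \'E. Oudet, Handling convexity-like constraints in variational problems, \emph{SIAM J. Numer. Anal.} 52 (2014).

\bibitem{RC} J.-C. Rochet and P. Chon\'e, Ironing, sweeping, and multidimensional screening, \emph{Econometrica} 66 (1998), 783--826.

\bibitem{Sch} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, \emph{FOCS} 2008.

\end{thebibliography}

\end{document}
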